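# Optimal Wire Cutting and Sizing with Fringing Capacitance Under the Elmore Delay Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—Continuous buffer and wire sizing algorithms usually take the division of a wire into uniform-width segments as input. We ask where the cuts should be when only their number is given. We work in the Elmore delay model with both area and fringing capacitance. Unless the whole wire lies at a width bound, the widths of an optimally cut wire, each increased by a fixed constant, form a geometric progression.

For a single wire with unconstrained sizes and one buffer type, we show that all buffers belong at the driver. For each number of buffers there, we give the lengths and sizes in closed form, up to the root of one monotone scalar equation. Such a formula was previously known only without fringing capacitance.

We then consider trees with given buffer sites, size bounds and positive sink weights. Minimizing the weighted delay is not a convex problem in the lengths and widths. We prove that it is nevertheless equivalent to a convex program with one variable per tree node, whatever the number of segments. The optimum is unique, and optimizing one edge at a time converges to it.

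**Index Terms**—Buffer sizing, closed form solution, fringing capacitance, interconnect, wire segmenting, wire sizing.

## I. INTRODUCTION

The delay of a long on-chip wire can be reduced by making it wide near its driver and narrow near its load. A layout realizes this taper with a few segments of uniform width. The designer therefore has two things to choose: where to cut the wire, and how wide to make each piece.

Most results concern the second choice. Cong and Leung [9] sized given segments with discrete widths. Continuous widths were treated in [3], and buffers were added in [1]. Chu and Wong [7] gave the polynomial time algorithm SBWS for a buffered wire with fringing capacitance, and its extension SBWS-T for trees. These continuous methods rely on the delay being a posynomial in the sizes once the cuts are fixed. Conversely, if the widths are fixed, the lengths on a single wire can be found by convex quadratic programming [6].

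Another line of work avoids cuts by letting the width vary smoothly. The optimal shape is exponential when there is no fringing capacitance [2]. Shapes that account for fringing capacitance were derived in [4] and [12], and smooth shapes on trees were studied in [5]. For evenly spaced buffers, Vogel and Wong [17] expressed a buffer sizing function through elliptic functions.

The closest earlier work is [8], where Chu and Wong optimized lengths, widths and buffers together on one wire without fringing capacitance. Their optimum has equal lengths and geometrically decreasing widths between buffers, and its delay does not depend on which cuts carry the buffers. As explained in [7], that formula becomes only an approximation when fringing capacitance is present. This was a reason for the iterative approach of SBWS.

In this paper, we ask which of all the SBWS instances describing the same physical interconnect has the least optimal delay. We know of no exact treatment of this question with fringing capacitance, or on trees. It looks harder than sizing alone, because convexity is lost. Yet on the best instance the optimality equations of [7] can be solved explicitly. Our results are as follows.

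- Let $c$ and $f$ be the unit area and fringing capacitances. The optimal unbuffered wire with at most $n$ segments of bounded width is unique. Unless it lies entirely at one bound, the numbers $x_i+f/(2c)$, where $x_i$ are its widths, form a geometric progression (Theorem 1).
- For one wire with unconstrained sizes and one buffer type, fringing capacitance forces every buffer to the driver. We obtain the whole optimum in closed form, up to one scalar root for each buffer count (Theorem 2).
- For trees with given buffer sites and bounded sizes, weighted delay minimization reduces to a convex program whose dimension does not depend on the number of segments. A design that cannot be improved on any single edge is the unique global optimum (Theorem 3).
- For such trees, Lagrangian relaxation of the maximum sink delay has no duality gap (Theorem 4).

Section II states the problems for a wire, and Section III solves them. Section IV treats trees. Section V gives an example and two open questions. The longer proofs are in the Appendix.

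## II. PROBLEM FORMULATION FOR A WIRE

A wire of length $L$ joins a driver of resistance $R_D$ to a load $C_L$. A *design* is a sequence of components, each a segment or a buffer.

A segment of length $\ell_i$ and width $x_i$ is a $\pi$-type RC circuit with resistance $r\ell_i/x_i$ and capacitance $(cx_i+f)\ell_i$. The lengths add up to $L$. A buffer of size $w_i$ has output resistance $r_b/w_i$, input capacitance $c_bw_i$ and intrinsic delay $d\ge0$. Buffers occupy no length and may be adjacent. All other parameters, including $f$, are positive. Put
$$a=f/(2c),\qquad \tau=r_bc_b .$$

Let $R_0=R_D$. If component $i$ is a segment, let $R_i=R_{i-1}+r\ell_i/x_i$. If it is a buffer, let $R_i=r_b/w_i$. Let $C_i$ be the capacitance after component $i$, up to and including the next buffer input or the load. Charging each capacitance to the resistance upstream of it, the Elmore delay [11] is
$$D=\sum_{\text{segments}}\frac{R_{i-1}+R_i}{2}(cx_i+f)\ell_i+\sum_{\text{buffers}}(R_{i-1}c_bw_i+d)+R_{\rm last}C_L .\tag{1}$$
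As in [7], an unconstrained segment width or buffer size is optimal, with everything else fixed, exactly when
$$cR_{i-1}x_i^2=r(C_i+f\ell_i/2)\qquad\text{or}\qquad R_{i-1}C_{i-1}=R_iC_i,\tag{2}$$
respectively.

*Problem 1:* Minimize $D$ over unbuffered designs with at most $n$ segments and widths in $[x_{\min},x_{\max}]$, where $0<x_{\min}<x_{\max}<\infty$.

*Problem 2:* Minimize $D$ over designs with at most $n$ segments and at most $m$ buffers, in any order and with arbitrary positive sizes.

The lengths are variables in both problems. We identify unbuffered designs that have the same width at almost every position. The designs of Problem 1 then form a compact subset of $L^1[0,L]$, on which $D$ is continuous.

We use Danskin's theorem [10] in the following form. Let $g(\theta,X)$ and $\nabla_\theta g$ be continuous, with $\theta$ in an open set and $X$ in a compact metric space. Suppose that the minimizing $X$ is unique for every $\theta$. Then it depends continuously on $\theta$, and $\min_X g$ is continuously differentiable, with gradient $\nabla_\theta g$ evaluated at the minimizer.

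## III. THE OPTIMAL SOLUTION FOR A WIRE

We first fix the upstream resistances at both ends of an unbuffered wire and find the best design between them. We then show that the resulting cost leads to a convex problem. Finally, we add buffers.

Write $A=R_0$ and $B=R_n$, and let $P$ be the first sum in (1). Define the *shifted widths* $y_i=x_i+a$, and define $y_{\min}$ and $y_{\max}$ likewise. We describe a design by the step function $y(R)$ on $[A,B]$ that equals $y_i$ on $(R_{i-1},R_i)$. Since $r\ell_i=x_i(R_i-R_{i-1})$ and $cx_i^2+fx_i=c(y_i^2-a^2)$,
$$\frac rc\,P=\int_A^B Ry^2\,dR-\frac{a^2}{2}(B^2-A^2),\qquad rL=\int_A^B y\,dR-a(B-A).\tag{3}$$

The fringing capacitance now appears only in terms that depend on the two ends. For fixed $A$, $B$ and $L$, and any constant $p$, minimizing $P$ is therefore the same as minimizing
$$J_p(y)=\int_A^B R\,(y-p/R)^2\,dR .$$

Without the length constraint, this is a scalar quantization problem. The next proof uses the optimality conditions of Lloyd [15] and Max [16]. Explicit recursions for the quantizers of power laws appear in [13].

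**Lemma 1:** Let $n\ge2$, $0<A<B$ and $Ay_{\min}<p<By_{\max}$. Among step functions with at most $n$ steps and values in $[y_{\min},y_{\max}]$, $J_p$ has a unique minimizer. It has exactly $n$ steps. For some $\rho>1$, with $t=(\rho-1)/(\rho+1)$, it satisfies
$$y_{i+1}=y_i/\rho,\qquad R_i=\frac{2p}{y_i+y_{i+1}}\qquad(0<i<n),\tag{4}$$
$$y_1=\min\{y_{\max},(1-t)p/A\},\qquad y_n=\max\{y_{\min},(1+t)p/B\}.\tag{5}$$
The numbers $\rho,y_1,y_n$ depend continuously on $(A,B,p)$.

*Proof:* A minimizer exists by compactness. Given its set of values, the best choice at each $R$ is the value nearest to $p/R$. This choice is nonincreasing in $R$ and has at most $n$ steps, so the minimizer makes it.

The intervals $(p/B,p/A)$ and $(y_{\min},y_{\max})$ overlap. If fewer than $n$ values were used, adding a new value from the overlap would decrease $J_p$. Hence there are $n$ steps of positive length, with $y_1>\dots>y_n$ and $p/R_i=(y_i+y_{i+1})/2$.

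With the $R_i$ fixed, $J_p$ is quadratic in $y_i$. So $y_i$ is the point of $[y_{\min},y_{\max}]$ nearest to $2p/(R_{i-1}+R_i)$. For $1<i<n$ neither bound is attained, and therefore
$$\frac1{y_i}=\frac1{y_{i-1}+y_i}+\frac1{y_i+y_{i+1}} .$$
This simplifies to $y_i^2=y_{i-1}y_{i+1}$, which proves (4). Equation (4) gives
$$R_iy_i=(1+t)p,\qquad R_iy_{i+1}=(1-t)p\qquad(0<i<n).\tag{6}$$

Since $y_1>y_{\min}$, we have $(A+R_1)y_1\le2p$, with equality unless $y_1=y_{\max}$. By (6), this is the first equation of (5). The second follows in the same way.

Finally, substitute (5) into $\rho^{n-1}=y_1/y_n$. The left side is strictly increasing in $\rho$, and the right side is nonincreasing. So the root is unique and depends continuously on $(A,B,p)$. ∎

Put $\alpha=\ln A$ and $\beta=\ln B$. Let $W(\alpha,\beta)$ be the least $P$ among the designs of Problem 1 with these end resistances. It is defined on the closure of the region
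$$\mathcal O=\{(\alpha,\beta):\ rL/x_{\max}<B-A<rL/x_{\min}\}.$$
On the boundary of $\mathcal O$, the only design is a uniform wire at one of the bounds.

**Lemma 2:** For $n\ge2$ and $(\alpha,\beta)\in\mathcal O$, exactly one design attains $W$. It is the minimizer in Lemma 1 for a unique $p$, and $p,y_1,y_n$ are continuous on $\mathcal O$.

*Proof:* For the minimizer of $J_p$, the integral $\int y\,dR$ is continuous in $(A,B,p)$. By (5), it tends to $(B-A)y_{\min}$ as $p\downarrow Ay_{\min}$, and to $(B-A)y_{\max}$ as $p\uparrow By_{\max}$. So some $p$ gives length $L$ in (3), and that minimizer is the unique optimal design.

The design determines $p$ by (4). This argument applies to every admissible length, so $\int y\,dR$ is injective in $p$, and hence strictly increasing. Continuity of $p$, and then of $y_1$ and $y_n$, follows. ∎

The cost can be written down explicitly. Put $T=2(n-1)t$. For any step function satisfying (4), summing over the steps and using (6) gives
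$$\int_A^B y\,dR=By_n-Ay_1+Tp,\qquad \int_A^B Ry^2dR=\tfrac12(B^2y_n^2-A^2y_1^2)+Tp^2 .$$
So the length is $L$ exactly when $p=N/T$, where $N=rL+Ax_1-Bx_n$. In that case $P=(c/r)U$, where
$$U(A,B,y_1,y_n)=\frac{N^2}{T}+\frac{B^2(y_n^2-a^2)}2-\frac{A^2(y_1^2-a^2)}2 .\tag{7}$$

We now relax the condition at the downstream end. Let $V(\alpha,\beta)$ be the least $P$ among designs with $R_0=e^\alpha$ and $R_n\le e^\beta$. Its domain, $e^\alpha+rL/x_{\max}\le e^\beta$, is convex.

For fixed cuts, the corresponding function is convex by the usual posynomial argument. Here we also minimize over the cuts, and a minimum of convex functions is not convex in general. The next lemma is our main technical result. It is proved in the Appendix.

**Lemma 3:** For every $n\ge1$, $V$ is convex. For fixed $\beta$, it is strictly convex in $\alpha$.

**Theorem 1:** For $n\ge2$, Problem 1 has a unique optimal design. Either it is uniform of width $x_{\min}$ or $x_{\max}$, or it has exactly $n$ segments and satisfies (4) and (5). In the latter case the numbers $x_i+f/(2c)$ form a strictly decreasing geometric progression, and
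$$\ell_i=\frac{2tp}{r}\cdot\frac{x_i}{x_i+a}\qquad(1<i<n).$$

*Proof:* For an optimal design, $\beta=\ln R_n$ minimizes $V(\ln R_D,\beta)+C_Le^\beta$. This function is strictly convex by Lemma 3, so $\beta$ is unique. The design attains $W$. It is therefore uniform at a bound, or given by Lemma 2. The lengths follow from (6). ∎

Thus Problem 1 reduces to one-dimensional searches for $\beta$, $p$ and $\rho$, in formulas where $n$ is only a parameter.

We turn to Problem 2. The proof of Lemma 4 is deferred to the Appendix.

**Lemma 4:** Problem 2 has an optimal design.

**Lemma 5:** In every optimal design for Problem 2, all buffers precede all segments of positive length.

*Proof:* Discard segments of length zero. Describe each component by its ratio $\rho_i=R_i/R_{i-1}$ instead of its size. A segment can have any ratio above 1, and a buffer can have any positive ratio. Equation (1) becomes
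$$D=\sum_{\text{segments}}\left(\frac{rc\,\ell_i^2}{2}\,\frac{\rho_i+1}{\rho_i-1}+f\ell_i\frac{R_{i-1}+R_i}2\right)+\sum_{\text{buffers}}\left(\frac\tau{\rho_i}+d\right)+R_{\rm last}C_L .$$

If a buffer has $\rho_i\ge1$, deleting it and keeping the other ratios decreases $D$. So every buffer has ratio below 1.

Suppose that a segment is immediately followed by a buffer. Exchange the two, keeping all lengths and ratios. The fringing term of that segment is multiplied by the ratio of the buffer, and no other term changes. So $D$ decreases, a contradiction. ∎

An optimal design thus consists of $k\le m$ buffers followed by an unbuffered wire. That wire is optimal for its own driving resistance $A$. Number its segments from 1.

For $n\ge2$, apply Theorem 1 with bounds that strictly enclose its widths. Then (5) and (6) give $R_i=A\rho^i$ for all $0\le i\le n$. For $n=1$, simply put $\rho=B/A$. In either case write $\eta=y_n$, so that
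$$x_i=\eta\rho^{\,n-i}-a,\qquad \ell_i=A\rho^{\,i-1}(\rho-1)\,x_i/r .\tag{8}$$
The length constraint, and (2) for the last segment, become
$$\rho\, rL=B\left[n(\rho-1)\eta-a\rho(1-\rho^{-n})\right],\qquad \rho\, rC_L=cB(\eta-a)(\eta-a\rho).\tag{9}$$
Since $\eta>a$, the second equation implies $\eta>a\rho$. Eliminating $B$ leaves the quadratic equation
$$cL(\eta-a)(\eta-a\rho)=C_L\left[n(\rho-1)\eta-a\rho(1-\rho^{-n})\right].\tag{10}$$

At $\eta=a\rho$, the left side is zero and the right side is positive. So for every $\rho>1$, exactly one root exceeds $a\rho$. Call it $\eta(\rho)$, and define
$$B(\rho)=\frac{\rho\, rC_L}{c(\eta-a)(\eta-a\rho)},\qquad A(\rho)=B\rho^{-n},\qquad \Phi(\rho)=\frac cr A^2(\eta\rho^{n}-a)(\eta\rho^{n-1}-a).\tag{11}$$

By (2) for the first segment, the total capacitance $C_0=C_1+(cx_1+f)\ell_1$ of an optimal wire and its load equals $(c/r)Ax_1(\rho y_1-a)$. Thus $\Phi=AC_0$.

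Let $F(\alpha)$ be the optimal delay of an unbuffered wire with unconstrained widths and driving resistance $e^\alpha$. The following lemma is proved in the Appendix.

**Lemma 6:** $A(\rho)$ is a strictly decreasing bijection from $(1,\infty)$ onto $(0,\infty)$, and (8) is the optimal wire for the driving resistance $A(\rho)$. The function $F$ is convex, and $F'(\ln A(\rho))=\Phi(\rho)$.

**Theorem 2:** For each integer $k\ge0$, the left side of
$$A(\rho)\,\bigl(\Phi(\rho)/\tau\bigr)^k=R_D\tag{12}$$
is strictly decreasing in $\rho$, and (12) has exactly one root $\rho>1$. At this root, let $X_k$ consist of buffers of sizes $w_j=(r_b/R_D)(\Phi/\tau)^j$, $1\le j\le k$, followed by the segments (8). The delay of $X_k$ is
$$D_k=k(d+\Phi)+C_LB+\frac{cB^2}{2r}\left[n(1-\rho^{-2})\eta^2-a^2(1-\rho^{-2n})\right].\tag{13}$$
The optimal designs for Problem 2 are exactly the $X_k$ for which $D_k$ is least among $0\le k\le m$. Moreover, $D_k$ is convex in $k$, so a best $k$ can be found by binary search.

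*Proof:* By Lemma 6, $A$ decreases continuously from $\infty$ to $0$, while $\Phi$ is positive, continuous and nonincreasing. This proves the assertions about (12).

In $X_k$, the last driving resistance is $A$, and each buffer contributes $d+\Phi$ to (1). Each step of $y$ contributes $B^2\eta^2(1-\rho^{-2})/2$ to the first integral in (3). This gives (13).

Now take an optimal design, and let it have $k$ buffers. They come first by Lemma 5, and the wire satisfies (8)–(11). By (2), the product $RC$ equals $\Phi$ on both sides of each buffer. So each buffer multiplies the upstream resistance by $\tau/\Phi$. Hence (12) holds, and the design is $X_k$. Since an optimum exists and $X_0,\dots,X_m$ are feasible, the description of the optimal designs follows.

Finally, let $h(k,u)=ke^{u/k}$ for $k>0$. Set $h(0,u)=0$ for $u\le0$ and $h(0,u)=\infty$ for $u>0$. This is the closed perspective of the exponential function, so it is jointly convex. We have
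$$D_k=\min_\alpha\ \bigl[kd+\tau h(k,\ln R_D-\alpha)+F(\alpha)\bigr].$$
For $k\ge1$, this holds because (12) says that the derivative in $\alpha$ vanishes. For $k=0$, it holds because $F$ is increasing. A partial minimum of a jointly convex function is convex. ∎

The geometric buffer sizes are those of the classical cascaded driver [14]. Setting $a=0$ in (8) gives the equal lengths and geometric widths of [8]. For $a>0$, the lengths strictly decrease toward the load.

## IV. EXTENSIONS TO INTERCONNECT TREES

Consider a rooted tree driven through $R_D$. Each edge $e$ is either a wire or a buffer. A wire has its own length, parameters $r_e,c_e,f_e>0$, width bounds, and limit $n_e\ge1$ on the number of segments. A buffer has its own parameters $r_e,c_e>0$ and size bounds. All bounds are positive and finite. Since the buffer sites are given, intrinsic delays add a constant to each sink delay, and we omit them.

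Each leaf $s$ is a sink with load $C_s>0$, delay $D_s$ and weight $\mu_s>0$. The weights sum to 1. For a given $\lambda\ge0$, we minimize
$$Z=\sum_s\mu_sD_s+\lambda\cdot(\text{total capacitance})$$
over all cuts, widths and buffer sizes. Sizing with fixed cuts is the special case in which every $n_e=1$.

Let $\mu_e$ be the total weight of the sinks below $e$. Define weighted upstream resistances, starting from $R_{\rm root}=R_D+\lambda$, as follows.

- For a wire $e=(u,v)$, let $R_v$ be $R_u$ plus $\mu_e$ times the resistance of the wire. The *cost* of $e$ is $P$, computed with $r=\mu_er_e$ and $R_0=R_u$.
- For a buffer $e=(u,v)$ of size $w$, let $R_v=\lambda+\mu_er_e/w$. Its cost is $c_ewR_u$.

Collecting the coefficient of each capacitance shows that $Z$ is the sum of the edge costs plus $\sum_sC_sR_s$.

Let $V_e(\alpha,\beta)$ be the least cost of $e$ subject to $R_u=\exp\alpha$ and $R_v\le\exp\beta$, or $\infty$ if this is infeasible. Each $V_e$ is convex, and on its domain it is strictly convex in $\alpha$. For a wire, this is Lemma 3. For a buffer, the cost and the constraints are convex in $(\alpha,\beta,\ln w)$, and $V_e$ is proportional to $\exp\alpha$ for fixed $\beta$. So
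$$E(q)=\sum_{e=(u,v)}V_e(q_u,q_v)+\sum_sC_s\exp q_s,\qquad q_{\rm root}=\ln(R_D+\lambda),$$
is a convex function of one variable per nonroot node.

The algorithm in Fig. 1 follows the edge-by-edge scheme of [5] and [7], but it also moves the cuts. Here $C_v$ is the capacitance below $v$, up to and including the next buffer inputs and sinks.

```
ALGORITHM CUT-T
1. start from any feasible design
2. repeat
3.    for each edge e = (u,v), in a fixed order, do
4.       compute the current R_u and C_v
5.       redesign e to minimize (cost of e) + C_v R_v
         /* for a wire, this is Problem 1 */
```

Fig. 1. Cutting and sizing a tree.

**Theorem 3:** For the tree problem above, the following hold.

1. The minimum of $Z$ equals the minimum of the convex function $E$. Both minimizers are unique, and they are related by $q_v=\ln R_v$.
2. In the optimal design, every wire with $n_e\ge2$ has the form described in Theorem 1.
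3. A design that cannot be improved by redesigning a single edge is optimal.
4. CUT-T converges to the optimal design from every starting design.

*Proof:* Any design gives a vector $q_v=\ln R_v$ with $E(q)\le Z$. Conversely, given $q$ with $E(q)<\infty$, choose on each edge a design attaining $V_e(q_u,q_v)$. By induction from the root, the true resistances satisfy $R_v\le\exp q_v$. Edge costs increase with $R_u$, so $Z\le E(q)$. Hence the minima agree. An optimal design exists by compactness. It gives a minimizer of $E$ and attains $V_e$ on every edge.

On the line segment joining two minimizers of $E$, every term of $E$ must be affine. So the two minimizers agree at the sinks. If they agree at $v$, strict convexity of $V_e$ in its first argument makes them agree at the parent of $v$. Thus $q$ is unique. It determines each buffer and each one-segment wire directly. Each other wire is uniform at a bound or is determined by Lemma 2. This proves 1 and 2.

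For 3, take a design that no single edge can improve, and put $q_v=\ln R_v$. Fix $e=(u,v)$. With the other edges fixed, $Z$ equals the objective of Step 5 plus a constant. So the current design of $e$ attains $V_e(q_u,q_v)$, and $\beta=q_v$ attains the minimum at $\alpha=q_u$ in
$$F_e(\alpha)=\min_\beta\,[V_e(\alpha,\beta)+C_v\exp\beta].$$

The function $F_e$ is finite and convex. Let $\widehat C_e$ be the capacitance seen from $u$ into $e$. Keeping the current design of $e$ while $\alpha$ varies bounds $F_e$ above by $\widehat C_e\exp\alpha$ plus a constant, with equality at $q_u$. A convex function touched from above by a differentiable function has the same derivative at that point. So $F_e'(q_u)=R_u\widehat C_e$.

It follows that $(q_u,q_v)$ minimizes $V_e(\alpha,\beta)+C_v\exp\beta-R_u\widehat C_e\alpha$. Therefore $(R_u\widehat C_e,\,-R_vC_v)$ is a subgradient of $V_e$ at that point.

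Add these subgradients over all edges. At an internal nonroot node $v$ they cancel, because $C_v$ is the sum of $\widehat C_e$ over the edges leaving $v$. At a sink, $-R_sC_s$ cancels the derivative of $C_s\exp q_s$. So zero is a subgradient of $E$ at $q$. Since $Z=E(q)$, the design is optimal.

For 4, the minimizer in Step 5 is unique. This follows from Theorem 1 when $n_e\ge2$, and from strict convexity in the logarithm of the size otherwise. By compactness, one pass over the edges is then a continuous map $S$ on designs. Also $Z(S(X))<Z(X)$ unless no single edge of $X$ can be improved.

The values of $Z$ along the iteration converge, so every limit point $X$ satisfies $Z(S(X))=Z(X)$. By 1 and 3, it is the unique optimum. Compactness gives convergence of the whole sequence. ∎

In [5] and [7], the maximum sink delay is reduced to weighted delays by Lagrangian relaxation. The reduction remains valid when the cuts are free.

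**Theorem 4:** Let $\lambda=0$, let the tree have $\sigma$ sinks, and let $g(\mu)$ be the optimal weighted delay. For $\epsilon>0$, choose weights that maximize the concave function $g(\mu)+(\epsilon/\sigma)\sum_s\ln\mu_s$. The optimal design for these weights has a maximum sink delay within $\epsilon$ of the least possible.

*Proof:* The function $g$ is continuous on the closed simplex, so a maximizer exists and has positive weights. By Theorem 3 and Danskin's theorem, $g$ is differentiable there, with gradient $(D_s)$. So $D_s+\epsilon/(\sigma\mu_s)$ has the same value for every $s$. Averaging with the weights $\mu_s$ shows that this value is $g(\mu)+\epsilon$. Hence $\max_sD_s<g(\mu)+\epsilon$. On the other hand, every design has maximum delay at least $g(\mu)$. ∎

## V. AN EXAMPLE AND CONCLUDING REMARKS

The following instance can be checked by hand. Take $r=c=1$, $f=2$, $L=29$, $R_D=1$, $C_L=8$, $n=3$ and no buffers. Then $a=1$, and (10) and (12) are solved by $\rho=2$ and $\eta=3$. Table I lists the optimal design. Every row satisfies (2), and both (1) and (13) give $D=680.5$.

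TABLE I. THE OPTIMAL THREE-SEGMENT WIRE

| $i$ | $\ell_i$ | $x_i$ | $x_i+a$ | $R_i$ | $C_i$ |
|---|---|---|---|---|---|
| 1 | 11 | 11 | 12 | 2 | 110 |
| 2 | 10 | 5 | 6 | 4 | 40 |
| 3 | 8 | 2 | 3 | 8 | 8 |

The same instance shows that the problem is not convex in its natural variables. Take the best two-segment design, and append a segment of length zero with the width of its neighbor. This point satisfies all first-order conditions of the three-segment problem, but it is not optimal. So $D$ is not convex in the lengths and widths, nor in the lengths and logarithms of the widths.

Two questions remain open. First, the exchange in Lemma 5 widens segments, so it does not apply under width bounds or a charge for capacitance. Theorem 3 covers those settings only for given buffer sites, and we do not determine the best sites there. Second, we have proved that CUT-T converges, but we have neither bounded its number of passes nor measured it experimentally.

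## APPENDIX
## PROOFS OF LEMMAS

We begin with a local statement, from which Lemma 3 will follow.

**Lemma 7:** For $n\ge2$, $W$ is continuously differentiable on $\mathcal O$. It is strictly convex in a neighborhood of every point of $\mathcal O$ at which $\partial W/\partial\beta\le0$.

*Proof:* Fix a point of $\mathcal O$ and its optimal design. Every nearby quadruple $(A,B,y_1,y_n)$ that respects the width bounds defines a feasible design by (4), with $p=N/T$. Indeed, the inequalities $y_1>y_n$, $A<R_1$ and $R_{n-1}<B$ persist under small changes. By the continuity in Lemma 2, the optimal designs for nearby $(A,B)$ are among these designs.

So, locally, $W$ is the minimum of $(c/r)U$ over a fixed compact box of values $(\ln y_1,\ln y_n)$, and the minimizer is unique. By Danskin's theorem, $W$ is continuously differentiable, and $\partial W/\partial\beta$ has the sign of
$$\partial U/\partial B=x_n\,[B(y_n+a)-2p].$$

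Suppose that this is at most zero. It suffices to prove that the Hessian of $U$ in $(\ln A,\ln B,\ln y_1,\ln y_n)$ is positive definite at the given design. Then $U$ is strictly convex nearby, and partial minimization over a small box preserves strict convexity.

Keep $p$ fixed at its value for the given design, and put
$$z_1=\frac{aA}p,\qquad z_2=\frac{Ay_1}p,\qquad z_3=\frac{By_n}p,\qquad z_4=\frac{aB}p .$$
The $\ln z_j$ are affine coordinates for our four variables. Our assumption says that $z_3+z_4\le2$. Together with (5), it gives
$$0<z_1<z_2\le1-t,\qquad z_3\ge1+t,\qquad 0<z_4\le1-t .\tag{14}$$
In these coordinates,
$$\frac U{p^2}=\frac{\nu^2}{T}+\frac{z_1^2-z_2^2+z_3^2-z_4^2}2,\qquad \nu=\frac{rL}p-z_1+z_2-z_3+z_4,$$
$$T=2(n-1)\tanh\frac{\ln\bigl(z_2z_4/(z_1z_3)\bigr)}{2(n-1)} .$$

Move each $\ln z_j$ at a constant speed $\xi_j$, and let primes denote derivatives at the given design. Put $s=1-t^2$. Then $T'=s(-\xi_1+\xi_2-\xi_3+\xi_4)$. Also $T''\le0$, because $\tanh$ is concave on the positive axis. Since $\nu=T$ at the given design,
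$$(\nu^2/T)''=2\nu''-T''+2\omega^2/T,$$
where
$$\omega=\nu'-T'=(s-z_1)\xi_1-(s-z_2)\xi_2+(s-z_3)\xi_3-(s-z_4)\xi_4 .\tag{15}$$
Consequently,
$$\frac{U''}{2p^2}\ \ge\ Q-z_1(1-z_1)\xi_1^2,\tag{16}$$
where
$$Q=\frac{\omega^2}T+z_2(1-z_2)\xi_2^2+z_3(z_3-1)\xi_3^2+z_4(1-z_4)\xi_4^2 .$$
By (14), all four coefficients in $Q$ are positive and $z_1<s$. So $Q$ is positive definite in $\xi$.

Define
$$\psi(z)=\frac{(s-z)^2}{z(1-z)}=\frac{s^2}z+\frac{t^4}{1-z}-1 .$$
Solve (15) for $(s-z_1)\xi_1$ and apply the Cauchy–Schwarz inequality. This gives
$$\psi(z_1)\,z_1(1-z_1)\xi_1^2=(s-z_1)^2\xi_1^2\le\bigl[T+\psi(z_2)-\psi(z_3)+\psi(z_4)\bigr]Q .$$
In view of (16), it remains to show that
$$\psi(z_1)-\psi(z_2)+\psi(z_3)-\psi(z_4)>T.\tag{17}$$

We have $1/z_1-1/z_2=x_1/(az_2)$ and $1/z_4-1/z_3=x_n/(az_3)$. So (14) yields
$$\psi(z_1)-\psi(z_2)\ge\frac{s^2x_1}{a(1-t)}-t^3,\qquad \psi(z_4)-\psi(z_3)\le\frac{s^2x_n}{a(1-t)}+2t^3 .$$
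Since $y_n>a$,
$$\frac{x_1-x_n}a\ge\rho^{n-1}-1\ge(n-1)(\rho-1)=\frac T{1-t}.$$
The left side of (17) is therefore at least $T(1+t)^2-3t^3$. As $T\ge2t$ and $0<t<1$, this is at least $T+4t^2-3t^3>T$. ∎

*Proof of Lemma 3:* For $n=1$, the cost is $e^\alpha(cx+f)L+rL^2(c+f/x)/2$. It is strictly convex in $(\alpha,\ln x)$, and the constraints define a convex set in $(\alpha,\beta,\ln x)$. The lemma follows by partial minimization.

Now let $n\ge2$. The function $W$ is continuous on the closure of $\mathcal O$. At the boundary, this holds by compactness, since the only design there is uniform. We proceed in three steps.

*Step 1: The dependence on $\beta$.* Fix $\alpha$. By Lemma 7, $\partial W/\partial\beta$ is strictly increasing near every point where it is nonpositive. So once it is nonnegative, it is positive for all larger $\beta$.

Thus $W(\alpha,\cdot)$ has a unique minimizer $\beta^*(\alpha)$ on its closed interval, and its derivative is negative to the left of that point. The function $\beta^*$ is continuous by uniqueness and compactness. Hence
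$$V(\alpha,\beta)=W\bigl(\alpha,\min\{\beta,\beta^*(\alpha)\}\bigr)$$
is continuous.

*Step 2: The function $M(\alpha)=W(\alpha,\beta^*(\alpha))$ is strictly convex.* The cost of a fixed design $X$ is $K(X)e^\alpha+\delta(X)$, where $K(X)$ is its total capacitance and $\delta(X)$ does not depend on $\alpha$. The function $M$ is the minimum of this cost over all designs. The minimizer is unique by Step 1 and Lemma 2, so $M$ is continuously differentiable.

The minimizer is never uniform of width $x_{\max}$. Narrowing a final piece of length $\epsilon$ to $x_{\min}$ would change its cost by $-c(x_{\max}-x_{\min})B\epsilon+O(\epsilon^2)$, which is negative for small $\epsilon$.

If the uniform design of width $x_{\min}$ is the minimizer for some $\alpha$, it remains so for all larger $\alpha$, because it has the least $K$. So there is $\alpha_0\in[-\infty,\infty]$ such that this design is the minimizer exactly for $\alpha\ge\alpha_0$. On that range, $M$ is clearly strictly convex.

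For $\alpha<\alpha_0$, the point $(\alpha,\beta^*(\alpha))$ lies in $\mathcal O$, and $\partial W/\partial\beta=0$ there. By Lemma 7 and the continuity of $\beta^*$, $M$ is locally a partial minimum of a strictly convex function. Thus the continuous function $M'$ is strictly increasing on both ranges, and hence everywhere.

*Step 3: Global convexity.* Take an interior point $(\alpha,\beta)$ of the domain of $V$.

- If $\beta<\beta^*(\alpha)$, then $V=W$ nearby, and $V$ is strictly convex there by Lemma 7.
- If $\beta\ge\beta^*(\alpha)$, then $V\ge M$ everywhere, with equality at this point.

In both cases, an affine function touches $V$ at the point and lies below it nearby. It lies strictly below $V$ at nearby points with a different $\alpha$.

Suppose that $V$ exceeded its chord on some line segment in the interior of the domain. Take the last point of the segment at which the excess is largest. The excess has both a local maximum and a touching affine lower bound there. So it is constant near that point, a contradiction.

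Hence $V$ is convex in the interior, and by continuity on the whole domain. The strict inequality above shows that $V(\cdot,\beta)$ is affine on no interval, so it is strictly convex. ∎

*Proof of Lemma 4:* Let $D^0$ be the delay of some design, and consider only designs with $D\le D^0$. They satisfy $R_iC_i\le D^0$ for all $i$. Along a segment, $R$ increases and $C$ decreases. Across a buffer, $C_{i-1}R_i=\tau$, and so
$$R_i\ge(\tau/D^0)R_{i-1},\qquad C_{i-1}\ge(\tau/D^0)C_i .$$
There are at most $m$ buffers. Starting from $R_D$ and $C_L$, we obtain fixed positive lower bounds on all $R_i$ and $C_i$. The inequality $R_iC_i\le D^0$ then gives fixed upper bounds.

So the buffer sizes lie in a fixed compact subinterval of $(0,\infty)$, as does any width given by (2). Resizing each segment once by (2) does not increase $D$. We may therefore restrict all sizes to a fixed compact interval. There are finitely many orders of the components, so the minimum is attained. ∎

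*Proof of Lemma 6:* For every $\rho>1$, the numbers $\eta(\rho)$ and $B(\rho)$ satisfy (9). Put
$$H=\frac{rL}{n(1-1/\rho)},\qquad G=\frac1n\sum_{j=0}^{n-1}\rho^{-j}\le1 .$$
Here $H$ is strictly decreasing in $\rho$, and $G$ is nonincreasing. The first equation of (9) says that $B\eta=H+aBG$. The second then becomes
$$\frac{rC_L}{c}\,B=\bigl[H-aB(1-G)\bigr]\,\bigl[H/\rho-aB(1-G/\rho)\bigr],$$
where both factors on the right are positive. If $\rho$ increased and $B$ did not decrease, both factors would decrease while the left side would not. So $B$, and hence $A=B\rho^{-n}$, is strictly decreasing.

By Lemma 4 with $m=0$, every positive driving resistance has an optimal wire. Section III shows that this wire satisfies (8)–(11) for some $\rho>1$. Therefore $A(\rho)$ is a bijection onto $(0,\infty)$, and (8) is optimal for every $\rho$.

With width bounds, the optimal delay is $\min_\beta[V(\alpha,\beta)+C_Le^\beta]$, which is convex in $\alpha$ by Lemma 3. As the bounds widen, these functions converge pointwise to $F$. So $F$ is convex.

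Finally, the delay of the fixed wire (8) with driving resistance $e^\alpha$ is $C_0e^\alpha$ plus a constant. This function touches $F$ from above at $\alpha=\ln A(\rho)$. Hence $F'(\ln A)=AC_0=\Phi$. ∎
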